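# Limits of Lifting and of Closed Forms for 0−1 Mixed-Integer Bilinear Covering Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the facets of 0−1 mixed-integer bilinear covering sets are universal, even when the coefficients are so close together that the underlying knapsack constraint is a cardinality constraint. Every bounded linear system, once normalized, is represented by the valid inequalities tight at prescribed points of an instance of linear size. The data of this instance depend affinely on the system.

The construction gives three lower bounds for instances with $n$ terms. Rational formulas for all facet coefficients need degree $\Theta(n)$ in the data. Some facets cannot be reached by facet-preserving lifting from variable bounds, through full-dimensional restrictions, unless the seed or one step involves $\Omega(n)$ variables. Finally, some face lattices, with vertices labeled by their zero, one and fractional coordinates, require irrational data, and others require integer data with $2^{\Omega(n)}$ bits. All results also hold for fixed-charge single-node flow sets.

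## 1 Introduction and motivation

Strong cuts for a single constraint are usually found by fixing most variables, taking a simple facet of the restriction, and reintroducing the fixed variables one after another. Chung, Richard and Tawarmalani [4] apply this method to the bilinear covering set

$$B=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j\in N}a_jx_jy_j\ge d\Big\},$$

where $N=\{1,\dots,n\}$ is the set of *items* and the data $a_j,d$ are positive. They also treat the flow set

$$F=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j\in N}a_jy_j\ge d,\ y\le x\Big\}\subseteq B.$$

We denote the convex hulls by $PB$ and $PF$.

The three families of lifted facets in [4] have much in common. They are obtained by lifting one pair $(x_j,y_j)$ at a time. Their coefficients are, piecewise, quotients of polynomials of degree at most two in $(a,d)$. Their hypotheses, such as the cover and clique conditions, are linear in $(a,d)$. We ask how much of the convex hull can be described by results of this form.

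The obstacle to a complete description identified in [4] is the knapsack problem, which appears on the face $y=\mathbf 1$. We remove this obstacle by considering only *nearly uniform* instances, which satisfy

$$d=k-\tfrac12\ \text{ for an integer } 1\le k\le n-1,\qquad \sum_{j\in N}|a_j-1|<\tfrac12 . \tag{1}$$

Their knapsack constraint is equivalent to $\sum_j x_j\ge k$, and linear optimization over $B$ or $F$ reduces to sorting. Single-node flow polytopes with equal capacities were described completely by Padberg, Van Roy and Wolsey [14]; see also the compact formulation for uniform bounds in [7]. One might therefore expect a few more lifted families to settle the nearly uniform case.

We show that this is false. Theorem 3.7 represents an arbitrary polytope by valid inequalities of an instance whose coefficients are as close to one as desired. The construction has the following consequences for both $PB$ and $PF$.

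1. Any finite list of rational formulas that produces all facets of nearly uniform instances with at most $n$ items has degree $\Omega(n)$. Degree $n$ suffices for all full-dimensional instances (Theorem 4.1).
2. The condition for prescribed points to lie on a common facet can be any system of weak rational polynomial inequalities in bounded parameters on which the data depend affinely (Corollary 3.8).
3. Some facets can be obtained by facet-preserving lifting from variable bounds, through full-dimensional restrictions, only if $\Omega(n)$ variables are handled at once (Theorem 4.3).
4. The labeled face lattice can force irrational data, or integer data with $2^{\Omega(n)}$ bits (Theorem 4.6). In contrast, every 0−1 knapsack polytope is defined by integers with $O(n\log n)$ bits [13].

Other families of inequalities are known for flow sets [1, 9, 11] and for related bilinear sets [8, 15]. Balas and Zemel [2] showed that simultaneous lifting of a knapsack cover can give facets that its sequential liftings miss. Our lifting bound is linear in $n$ and applies to every seed. We are not aware of earlier bounds of these kinds for $B$ or $F$.

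Universality theorems are known for traveling salesman polytopes [3], three-way transportation polytopes [5], and realization spaces [12]. Computing with incidences of points and lines goes back to von Staudt, and Perles and Lawrence used such configurations to build nonrational polytopes; see [17]. The new ingredient here is Proposition 3.2, which turns planar configurations into valid inequalities for a single covering constraint.

Section 2 collects basic facts. Section 3 develops the planar construction and proves universality. Section 4 derives the lower bounds, and Section 5 discusses their scope.

## 2 Basic polyhedral results

In this section, we describe the vertices of $PB$ and $PF$ and bound the degree of their facets from above. Throughout, $X$ stands for either $B$ or $F$, and $PX=\operatorname{conv}(X)$. We write $a(S)=\sum_{j\in S}a_j$, and similarly for other vectors. The incidence vector of $S$ is $\chi^S$.

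A point of $X$ is *basic* if it is integral, or if it has exactly one fractional coordinate $y_i$, has $x_i=1$, and satisfies the covering constraint at equality. Fixing $x$ leaves a box cut by one inequality, so every vertex of $PX$ is basic.

The *pattern* of a basic point is obtained by replacing its fractional coordinate, if any, with a star. The pattern and the data determine the point. Indeed, set $z_j=a_jy_j$ and $S=\{j\mid x_j=y_j=1\}$. Then each $z_j$ equals $0$, $a_j$ or $d-a(S)$, according to the pattern.

**Proposition 2.1.** *For each $n$, there is a finite list of vectors of integer polynomials in $(a,d)$, of degree at most $n$, with the following property. Whenever $PX$ is full-dimensional, each of its facets is defined by an inequality $\alpha x+\beta y\ge\delta$ whose coefficient vector is the value of a member of the list. For integer data with at most $\ell$ bits, these coefficients have $O(n(\ell+\log n))$ bits.*

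*Proof.* Choose $2n$ affinely independent vertices of the facet. Form the matrix with their rows $(1,x,z)$, append a row of indeterminates, and expand the determinant along that row. Only the $n$ columns of $z$ depend on the data, and they do so linearly. Hence the constant term and the coefficients of $x$ have degree at most $n$, and those of $z$ have degree at most $n-1$. Now substitute $z_j=a_jy_j$. There are finitely many choices of patterns and of the overall sign. The bound on bits follows from the same expansion. □

Assume now that (1) holds. Then $a(S)>d$ if $|S|\ge k$, and $a(S)<d$ otherwise. Both polytopes are full-dimensional by [4, Proposition 2.1 and Lemma 4.3]. For $|T|=k$, and for $|S|=k-1$ and $i\notin S$, define

$$\xi(T)=(\chi^T,\chi^T),\qquad \xi(S,i)=\Big(\chi^{S\cup\{i\}},\ \chi^S+\frac{d-a(S)}{a_i}\chi^{\{i\}}\Big).$$

These points are vertices of both $PB$ and $PF$. For $\xi(S,i)$, this holds because all coordinates but $y_i$ are at bounds and $y_i$ is as small as they allow. With $\phi_j=\alpha_j+\beta_j$, the slack of $\alpha x+\beta y\ge\delta$ at $\xi(S,i)$ is

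$$\phi(S)+\alpha_i+\frac{\beta_i}{a_i}\big(d-a(S)\big)-\delta . \tag{2}$$

**Lemma 2.2.** *Under (1), the patterns of the basic points of $X$ depend only on $n$ and $k$. An inequality with $\alpha,\beta\ge0$ is valid for $B$ if it holds at all points $\xi(S,i)$.*

*Proof.* An integral point satisfies the covering constraint of $B$ exactly when at least $k$ items have $x_j=y_j=1$. A fractional basic point requires $a(S)<d<a(S)+a_i$, which means $|S|=k-1$. The additional condition $y\le x$ for $F$ depends only on the pattern. In both cases, the point is componentwise at least some $\xi(S,i)$. □

This description also explains why optimization is easy. Once the fractional item, if any, is chosen, the objective is additive over the other items, and only a cardinality constraint links them.

## 3 Facets from planar drawings

In this section, we associate valid inequalities with drawings of points and lines. The abscissae of the points become the data of the instance. Their heights and the slopes of the lines become the coefficients of the inequality.

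### 3.1 Scenes and their inequalities

The following viewpoint, in which abscissae are given and heights are unknown, is borrowed from scene analysis [16].

**Definition 3.1.** A *scene* consists of a finite set $J$ of points, lines $0,1,\dots,m$ with $m\ge1$, and a partition $J=J_i^-\cup J_i^0\cup J_i^+$ for each line $i$.

Given abscissae $e\in\mathbb R^J$, a *drawing over $e$* consists of heights $h_j$, slopes $\lambda_i$ and intercepts $c_i$, with $\lambda_0=c_0=0$, such that the *residual*

$$r_{ij}=h_j-\lambda_ie_j-c_i$$

is nonpositive on $J_i^-$, zero on $J_i^0$, and nonnegative on $J_i^+$.

The scene is *balanced* if there is an integer $k$ such that $|J_i^-|=k-2$ and $|J_i^0|\ge3$ for all $i$.

Fix a balanced scene, abscissae $e$, and $\omega>0$ with $\omega\sum_j|e_j|\le\frac14$. Let $I=\{1,\dots,m\}$. Define a nearly uniform instance on the disjoint union $N=J\cup I$ by

$$a_j=1+\omega e_j\quad(j\in J),\qquad a_i=1\quad(i\in I),\qquad d=k-\tfrac12. \tag{3}$$

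Note that $n\ge k+2\ge4$. Choose $j^*\in J_0^0$ with largest abscissa. We call the following points of $F$ *marked*:

- **(M1)** $\xi(T)$, where $T$ consists of $J_0^-$ and two points of $J_0^0$;
- **(M2)** $\xi(T\setminus\{j\},j)$, for $T$ as in (M1) and $j\in T$;
- **(M3)** $\xi(J_0^-\cup\{j^*\},j)$, for $j\in J_0^+$;
- **(M4)** $\xi(J_i^-\cup\{j\},i)$, for $i\in I$ and $j\in J_i^0$;
- **(M5)** the points of (M1) with $x_m$ raised to one.

For $j\in J_0^+$, let $\mu_j=a(J_0^-\cup\{j^*,j\})-d$, so that $\mu_j\ge\frac14$. Given a drawing, set

$$\rho_i=h(J_0^-)-c_i-\sum_{j\in J_i^-}(h_j-\lambda_ie_j)\quad(i\in I),\qquad G=\frac{\lambda_m}{2}-\omega\rho_m .$$

The *inequality of the drawing* is $\alpha x+\beta y\ge\delta$, where

$$\begin{aligned}
&\delta=kG+\omega h(J_0^-),\\
&\beta_i=\lambda_i,\qquad \alpha_i=G-\tfrac12\lambda_i+\omega\rho_i &&(i\in I),\\
&\beta_j=\begin{cases}\omega a_jh_j/\mu_j& j\in J_0^+,\\ 0&\text{otherwise,}\end{cases}\qquad \alpha_j=G+\omega h_j-\beta_j&&(j\in J).
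\end{aligned}\tag{4}$$

For fixed $e$ and $\omega$, it depends linearly on the drawing.

**Proposition 3.2.**

*(i) Every inequality that is valid for $F$ and tight at the marked points is the inequality of a drawing over $e$.*

*(ii) Let $0<\gamma\le1\le H$. Consider a drawing in which all $|e_j|,|h_j|,|\lambda_i|,|c_i|$ are at most $H$, and*

$$\lambda_i\ge\gamma\ \ (i\in I),\qquad \lambda_m-\lambda_i\ge\gamma\ \ (i<m),\qquad |h_j|\ge\gamma\ \ (j\notin J_0^0).$$

*If $\omega\le\gamma/(16n^2H^2)$, then its inequality is valid for $B$ and tight at the marked points.*

*Proof.* (i) Since $|J_0^0|\ge3$, tightness at (M1) implies that $\phi_j$ has a common value $G$ on $J_0^0$. Define $h_j=(\phi_j-G)/\omega$ for $j\in J$. Then $\delta$ is as in (4), and the slack at $\xi(T)$ for $T\subseteq J$ is

$$\omega\big(h(T)-h(J_0^-)\big). \tag{5}$$

Start from a set $T$ of (M1). Replacing one of its points in $J_0^0$ by $j\in J_0^+$ shows that $h_j\ge0$. Replacing $j\in J_0^-$ by a third point of $J_0^0$ shows that $h_j\le0$.

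The slack at $\xi(T\setminus\{j\},j)$ equals the slack at $\xi(T)$ minus $(\beta_j/a_j)(a(T)-d)$. Therefore (M2) and (M3) give the values of $\beta_j$ in (4).

For $i\in I$, define $\lambda_i=\beta_i$. If $S\subseteq J$ and $|S|=k-1$, then $d-a(S)=\frac12-\omega e(S)$. The slack (2) becomes

$$\alpha_i+\tfrac12\lambda_i-G-\omega h(J_0^-)+\omega\sum_{j\in S}(h_j-\lambda_ie_j).$$

Tightness at (M4) shows that $h_j-\lambda_ie_j$ has a common value $c_i$ on $J_i^0$, and that $\alpha_i$ is as in (4). The slack at $\xi(S,i)$ is then

$$\omega\Big(\sum_{j\in S}r_{ij}-\sum_{j\in J_i^-}r_{ij}\Big). \tag{6}$$

Taking $S=J_i^-\cup\{j\}$ gives $r_{ij}\ge0$ for $j\in J_i^+$. Taking $S$ to consist of $J_i^-\setminus\{j\}$ and two points of $J_i^0$ gives $r_{ij}\le0$ for $j\in J_i^-$. Thus we have a drawing. Finally, (M5) gives $\alpha_m=0$, which is the stated formula for $G$.

(ii) The same calculations show that (4) is tight at the marked points and has slacks (5) and (6).

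We have $|\rho_i|\le4nH^2$, so $\omega|\rho_i|\le\gamma/(4n)$. For $j\in J$, the bounds $a_j\le\frac54$ and $\mu_j\ge\frac14$ give $0\le\beta_j\le5\omega H$. Hence

$$\alpha_j\ge G-6\omega H\ge\frac\gamma2-\frac{\gamma}{4n}-6\omega H>0\qquad(j\in J).$$

Also $\alpha_i=\frac12(\lambda_m-\lambda_i)+\omega(\rho_i-\rho_m)\ge0$ for $i\in I$. By Lemma 2.2, it remains to check the points $\xi(S,l)$. There are three cases.

1. Suppose $S\subseteq J$ and $l\in I$. The slack (6) is nonnegative, because $J_l^-$ contains every point with negative residual and none with positive residual.

2. Suppose $S\cup\{l\}\subseteq J$. If $l\notin J_0^+$, then $\beta_l=0$ and the slack is (5), which is nonnegative. If $l\in J_0^+$, put $\nu=\beta_l/a_l\in[0,4\omega H]$. By (2), the slack is $\omega\sum_{j\in S}(h_j-\nu e_j)$ plus a term independent of $S$. Since $|\nu e_j|<\gamma/2$, the $k-1$ smallest values of $h_j-\nu e_j$ are attained on $J_0^-\cup\{j^*\}$. For this set the slack is zero by (M3).

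3. Suppose $S\cap I\ne\emptyset$. Consider the contributions of the $k$ items of $S\cup\{l\}$ to the left-hand side. An item of $J$ contributes at least $G-6\omega H$. An item $i\in S\cap I$ contributes $G+\frac12\lambda_i+\omega\rho_i$. If $l\in I$, it contributes $G+\omega\rho_l-\omega\lambda_le(S\cap J)$. Thus every contribution is at least $G-5\omega nH^2$, and one exceeds this bound by at least $\gamma/2$. Since $\delta\le kG$, the slack is at least $\gamma/2-5\omega n^2H^2>0$. □

**Example 3.3.** Take the lines $h=0$ and $h=e$ and the five points $(0,0)$, $(1,0)$, $(-1,0)$, $(1,1)$, $(-1,-1)$. Each line contains three points and has one point below it, so $k=3$. The instance has $a=(1,1+\omega,1-\omega,1+\omega,1-\omega,1)$ and $d=\frac52$. Twice the inequality of the drawing is

$$x_1+x_2+x_3+\frac{x_4+4\omega(1+\omega)y_4}{1+2\omega}+(1-2\omega)x_5+2y_6\ge3-2\omega .$$

All drawings over these abscissae are multiples of this one. Hence, for small $\omega$, the inequality defines a facet of both $PB$ and $PF$.

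### 3.2 Balancing a scene

We next show that a scene can be balanced by adding few points. Padding a configuration with distant points is a familiar device in the study of halving lines; see [10].

**Lemma 3.4.** *Suppose that a scene has a drawing with $0<\lambda_1<\dots<\lambda_m$ and with $r_{ij}<0$ for all $j\in J_i^-$. For every sufficiently large integer $E$, the scene can be balanced by adding points with abscissae $\pm E$, each of which lies on exactly one line of the drawing.*

*If the lines split into a bounded number of groups, each consisting of concurrent lines with consecutive indices, then $O(|J|+m)$ new points suffice.*

*Proof.* Choose $E$ so that all crossings of lines have abscissae in $(-E,E)$. A point on line $i$ with abscissa $E$ is below exactly the lines $i'>i$. A point on line $i$ with abscissa $-E$ is below exactly the lines $i'<i$. We assign each new point the signs of its residuals.

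Let $n_i=|J_i^-|$. A new point at $E$ on line $i$ increases $n_{i+1}-n_i$ by one. A new point at $-E$ on line $i+1$ decreases it by one. Neither changes any other consecutive difference. Thus $\sum_i|n_{i+1}-n_i|$ new points make all $n_i$ equal. Then add two points at $E$ and two at $-E$ on every line, allowing points to coincide. This increases every $n_i$ by $2m$ and gives a balanced scene.

Within a group of concurrent lines, the residual of a fixed point is monotone in the slope. Its membership in $J_i^-$ therefore changes at most once in the group. With a bounded number of groups, $\sum_i|n_{i+1}-n_i|=O(|J|)$. □

### 3.3 Encoding linear constraints

We build scenes from a *base drawing* with two groups of concurrent lines.

The lines of the first group are called *registers*. A register $v$ has a rational *base value* $\bar v\in[0,1]$ and is drawn as $h=\bar ve$. Base values are distinct. Line $0$ is the register with base value zero. The origin is a point of the scene and lies on every register. In any drawing, a register is therefore determined by its slope, which we call its *value* and also denote by $v$.

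The lines of the second group are called *gates* and are numbered $g=1,2,\dots$. Gate $g$ is drawn as $h=(g+1)e-1$. It is attached to an ordered triple of distinct registers. For each register $v$ of the triple, the scene contains the crossing point of $g$ and $v$, whose abscissa is

$$e_{gv}=\frac1{g+1-\bar v}>0.$$

All signs are read from the base drawing, with one exception. If a gate is declared *soft*, its third point is placed in $J_g^+$ rather than $J_g^0$. We call a constraint of the scene *active* if its residual vanishes in the base drawing. All other constraints remain satisfied under small perturbations.

Suppose gate $g$ has slope $\lambda$ and intercept $c$ in some drawing. The residual of its crossing point with $v$ is

$$e_{gv}\big(v-\lambda-c(g+1-\bar v)\big).$$

Here $\lambda+c(g+1-\bar v)$ is an arbitrary affine function of $\bar v$. The active constraints of a gate $(v,v',w)$ therefore say exactly that

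$$w=(1-\theta)v+\theta v',\qquad\text{where }\ \bar w=(1-\theta)\bar v+\theta\bar v'. \tag{7}$$

For a soft gate, the first equation is replaced by $w\ge(1-\theta)v+\theta v'$. In both cases, the gate line and the heights of its points are linear functions of the register values.

**Lemma 3.5.** *Let $L$ be a nonzero rational linear form in $s$ registers other than line $0$, and suppose that $L$ vanishes at the base values. Either constraint $L=0$ or $L\ge0$ can be imposed with $O(s)$ new registers and gates. The values of the new registers are uniquely determined rational linear forms in the registers of $L$.*

*Proof.* We first merge two terms $Av+A'v'$ with $A,A'>0$ into one. For rational $\kappa\in(0,1)$, let $A''=A\bar v/\kappa+A'$. Introduce registers $w',w$ with

$$\bar w'=\kappa,\qquad \bar w=\frac{A\bar v+A'\bar v'}{A''},$$

and gates $(0,v,w')$ and $(w',v',w)$. By (7), these gates say that $w'=(\kappa/\bar v)v$ and $A''w=Av+A'v'$.

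The number $\bar w$ is strictly increasing in $\kappa$. It lies strictly between $\kappa$ and $\bar v'$ whenever these differ. Hence, for all but finitely many $\kappa$, the new base values are distinct, unused, and in $(0,1)$.

Now write $L=L^+-L^-$, where $L^+$ and $L^-$ have positive coefficients and disjoint supports. Their values at the base are equal and positive. Repeated merging gives distinct registers $w^\pm$ and constants $A^\pm>0$ with $L^\pm=A^\pm w^\pm$. The gate $(0,w^-,w^+)$ then imposes $L^+=L^-$, or $L^+\ge L^-$ if it is soft. □

Parameters enter by moving single points along line $0$.

**Lemma 3.6.** *Let $v$ be a register other than line $0$, and let $t$ be a parameter. One can add $O(1)$ registers and gates, and shift the abscissa of one new point of line $0$ by $t$, so that the following holds.*

*The new active constraints have a unique solution for every $(t,v)$. This solution is linear in $v$ and polynomial in $t$, with rational coefficients. On it, a fixed nonzero rational linear form in the new registers equals $tv$. This form vanishes at the base values.*

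*Proof.* Introduce registers $w,w'$ with unused base values, and a gate $g=(w,w',0)$. Shift its third point to abscissa $e_{g0}+t$.

The first two points determine the slope $\Lambda$ and the intercept $c$ of the gate as linear forms in $(w,w')$. These forms are independent, because $e_{gw}$ and $e_{gw'}$ are distinct and nonzero. Put $L=-(\Lambda e_{g0}+c)$. The third point lies on the gate exactly when $L=t\Lambda$.

At the base values, $\Lambda=g+1$ and $L=0$. Use Lemma 3.5 to impose $\Lambda=(g+1)v/\bar v$. Then $\bar vL/(g+1)=tv$. Since $\Lambda$ and $L$ are independent forms that do not depend on $t$, they determine $w$ and $w'$ as claimed. □

### 3.4 A universality theorem

Fix a set of $s$ allowed positions in a $q\times p$ matrix, where $p\ge1$. Call a pair $(M,b)$ *admissible* if its entries are real numbers in $[-1,1]$ and $M$ vanishes outside the allowed positions. Define

$$Q(M,b)=\{u\in[-1,1]^p\mid Mu\le b\}.$$

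Every polytope has this form after scaling.

**Theorem 3.7.** *For every $\eta>0$, there are integers $n=O(s+p+q)$ and $k$, a rational affine map $(M,b)\mapsto a\in\mathbb R^n$, and a fixed list of marked patterns, such that the following holds for all admissible $(M,b)$ and for $X\in\{B,F\}$. The constant in the bound on $n$ is absolute.*

*(a) The instance $(a,k-\frac12)$ is nearly uniform, and $\sum_j|a_j-1|<\eta$.*

*(b) The nonzero inequalities that are valid for $X$ and tight at the marked points are exactly the positive multiples of inequalities $\pi(u)$, $u\in Q(M,b)$. The map $\pi$ is affine in $u$. For fixed items $i_0,\dots,i_p$ and fixed rationals $\bar v_1,\dots,\bar v_p$ and $\varepsilon>0$, it has*

$$\beta_{i_0}=1,\qquad \beta_{i_j}=\bar v_j+\varepsilon u_j\quad(j=1,\dots,p).$$

*(c) The inequality $\pi(u)$ defines a facet of $PX$ if and only if $u$ is a vertex of $Q(M,b)$.*

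*(d) Each coefficient $\beta_j$ of $\pi(u)$ is a fixed rational polynomial in $(M,b,u)$. It involves either at most one coordinate of $u$, or only coordinates allowed in a single row of $M$.*

*Proof.* Append the $2p$ constraints $\pm u_j\le1$ to the system as constant rows. Introduce input registers $v_0,\dots,v_p$, with $\bar v_0=1$ and distinct $\bar v_1,\dots,\bar v_p\in(0,1)$.

For each row $i$, introduce a parameter $t_{i0}$ and a parameter $t_{ij}$ for each allowed position. Apply Lemma 3.6 to obtain a form equal to $t_{ij}v_j$ for each parameter. Apply Lemma 3.5 to the sum of the forms of row $i$ to impose

$$\sum_j t_{ij}v_j\ge0. \tag{8}$$

Order all lines by their base slopes, and balance the base drawing by Lemma 3.4. Take $E$ larger than every existing abscissa by more than one, and let $j^*$ be a point at $E$ on line $0$. There are two groups of concurrent lines, so the scene has $O(s+p+q)$ points and lines.

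For every $t$ and every input vector $v$, the active equations have a unique solution. This includes the padding points, each of which lies on exactly one line. The solution is linear in $v$ and polynomial in $t$, and it is the base drawing when $(t,v)=(0,\bar v)$. The soft constraints hold exactly when all inequalities (8) hold.

Now substitute

$$t_{ij}=-\varepsilon M_{ij}\quad(j\ge1),\qquad t_{i0}=\varepsilon^2b_i+\varepsilon\sum_{j\ge1}M_{ij}\bar v_j .$$

Then (8) becomes

$$\sum_{j\ge1}M_{ij}(v_j-\bar v_jv_0)\le\varepsilon b_iv_0 .$$

The appended rows give $|v_j-\bar v_jv_0|\le\varepsilon v_0$. Thus every drawing has $v_0\ge0$, and it is zero if $v_0=0$. If $v_0=1$, then $v_j=\bar v_j+\varepsilon u_j$ for some $u\in Q(M,b)$.

Conversely, take $u\in Q(M,b)$ and these input values. All active constraints hold. As $\varepsilon\to0$, the pair $(t,v)$ tends to $(0,\bar v)$ uniformly in $(M,b,u)$. For a sufficiently small rational $\varepsilon$, all other constraints therefore hold as well, and $j^*$ retains the largest abscissa. Moreover, the bounds in Proposition 3.2(ii) hold with common constants $\gamma$ and $H$.

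Choose a rational $\omega$ small enough for that proposition and for (a). Define the instance by (3), and let $\pi(u)$ be the inequality of the drawing. The data are affine in $t$, hence in $(M,b)$. Proposition 3.2 and the inclusion $F\subseteq B$ give (b), where $i_j$ is the item of register $v_j$.

The valid inequalities of a full-dimensional polytope form a pointed cone whose extreme rays are its facet-defining inequalities. Those tight at the marked points form a face of this cone. By (b), this face is the cone over an affine copy of $Q(M,b)$. This proves (c).

Every line other than line $0$ and the inputs is introduced for a single row, and depends only on the inputs and parameters of that row. The height of each point is determined by one line through it. The shifted points belong to $J_0^0\setminus\{j^*\}$, so $a_j$ and $\mu_j$ are rational constants for $j\in J_0^+$. Formula (4) now gives (d). □

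A first consequence is that the conditions under which a facet exists need not resemble cover conditions.

**Corollary 3.8.** *Let $f_1,\dots,f_q$ be rational polynomials in $t=(t_1,\dots,t_l)$. There is a family of nearly uniform instances depending affinely on $t\in[-1,1]^l$, and a fixed list of patterns, such that the corresponding points lie on a common facet of $PX$ if and only if $f_1(t),\dots,f_q(t)\ge0$.*

*Proof.* Introduce a variable $u_\sigma$ for $\sigma=1$ and for every monomial $\sigma$ dividing a monomial of some $f_i$. Impose $u_1=1$, and $u_{t_j\sigma}=t_ju_\sigma$ whenever both variables exist. Write each condition $f_i\ge0$ as a linear inequality in $u$, scaled to have entries in $[-1,1]$. The resulting polytope is a point if all $f_i(t)\ge0$ and is empty otherwise. Apply Theorem 3.7. □

## 4 Lower bounds for bilinear covering and single-node flow sets

In this section, we prove the three quantitative bounds. The first two use the same instances. For $D\ge2$ and $t\in[0,1]$, consider the system

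$$\begin{aligned}
u_{j+1}&=tu_j\quad(1\le j<D),&\qquad u_1-\tfrac t2u_D&=\tfrac12,\\
u'_{j+1}&=tu'_j\quad(1\le j<D),& u'_1-\tfrac t3u'_D&=\tfrac13 .
\end{aligned}\tag{9}$$

It has a unique solution, which lies in $[0,1]^{2D}$ and satisfies $u_1=1/(2-t^D)$ and $u_1'=1/(3-t^D)$.

Theorem 3.7 gives nearly uniform instances with $n=O(D)$ whose data are rational affine functions of $t$. For each $t$, exactly one facet of $PX$ contains the marked points. We denote its inequality, which is the same for $B$ and $F$, by $\pi_t$. Among its $y$-coefficients are

$$1,\qquad \bar v+\frac{\varepsilon}{2-t^D},\qquad \bar v'+\frac{\varepsilon}{3-t^D}, \tag{10}$$

where $\bar v,\bar v'$ and $\varepsilon>0$ are rational constants.

### 4.1 The degree of closed forms

A *formula of degree $\Delta$* expresses each entry of $(\alpha,\beta,\delta)$ as a quotient of real polynomials in $(a,d)$ of degree at most $\Delta$. Different entries may have different denominators. A list of formulas *covers* an instance if each facet is defined by the value of some formula at the data. No restriction is placed on the rule that selects the formula.

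For each $n$, the three families of [4, Theorems 3.14, 3.20 and 3.26] are given by finitely many formulas of degree two.

**Theorem 4.1.** *Let $\Delta(n)$ be the least degree of a finite list of formulas that covers $PX$ for all nearly uniform instances with at most $n$ items. Then $\Delta(n)=\Theta(n)$.*

*Proof.* Proposition 2.1 gives $\Delta(n)\le n$.

Suppose a finite list of degree $\Delta$ covers the instances built from (9). One formula gives a positive multiple of $\pi_t$ for infinitely many $t$. The ratio of two of its entries is a quotient of polynomials in $t$ of degree at most $2\Delta$. By (10), one such ratio agrees with $\bar v+\varepsilon/(2-t^D)$ at infinitely many points, and hence identically. The reduced denominator of this function has degree $D$, so $2\Delta\ge D$. The instances have $O(D)$ items, which proves the lower bound. □

### 4.2 The width of lifting

We use the setting of [4, Section 3.1], in which a facet of a full-dimensional restriction is lifted to a facet at each step. We allow any seed, any order, and simultaneous lifting of several variables.

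**Definition 4.2.** A *lifting scheme* for a facet-defining inequality of $PX$ is an ordered partition $V_1,\dots,V_q$ of the $2n$ variables, together with a value in $\{0,1\}$ for each variable outside $V_1$. Let $X_l$ be obtained from $X$ by fixing the variables in $V_{l+1}\cup\dots\cup V_q$ at these values. For every $l$, we require that

- **(L1)** $\operatorname{conv}(X_l)$ is full-dimensional in the space of the free variables;
- **(L2)** the inequality, with the fixed values substituted, defines a facet of $\operatorname{conv}(X_l)$.

The *lifting width* of the inequality is the minimum of $\max_l|V_l|$ over all its lifting schemes.

The width is at most $2n$. Lifting pairs one at a time from a seed with two items gives width at most four.

**Theorem 4.3.** *For all but finitely many $t\in[0,1]$, the inequality $\pi_t$ has lifting width at least $D$, for both $B$ and $F$. In particular, there are arbitrarily large nearly uniform rational instances with facets of lifting width $\Omega(n)$.*

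*Proof.* We first take $t$ transcendental and identify $\mathbb Q(t)$ with the field of rational functions. The polynomials $2-t^D$ and $3-t^D$ are irreducible by Eisenstein's criterion. For either of them, say $f$, let $\operatorname{ord}_f$ denote the exponent of $f$ in a rational function, with $\operatorname{ord}_f0=\infty$. A nonzero polynomial of degree less than $D$ has order zero.

Assume that $\pi_t$ has a lifting scheme whose blocks all have fewer than $D$ variables. Work in the coordinates $(x,z)$, where $z_j=a_jy_j$. Every vertex then has coordinates in $\mathbb Q[t]$ of degree at most one. Each $\operatorname{conv}(X_l)$ is a face of $PX$, so the same is true of its vertices.

Choose a variable of $V_1$ with nonzero coefficient and move it to a new block $V_0$. This may leave $V_1$ empty. Let $\pi^l$ be the vector of coefficients on $V_l$.

For $l\ge1$, consider the differences of vertices of the facet in (L2). They span the hyperplane orthogonal to $(\pi^0,\dots,\pi^l)$. Since $\pi^0\ne0$, this hyperplane projects onto the coordinate space of $V_l$. Choose $|V_l|$ differences whose projections form a basis. They give a system

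$$A_l\,\pi^l=A_l'\,(\pi^0,\dots,\pi^{l-1}), \tag{11}$$

where $A_l$ is nonsingular of order less than $D$, and all entries of $A_l$ and $A'_l$ have degree at most one.

Let $V_{l^*}$ be the first block containing a variable $z_i$ with nonzero coefficient, and fix such an $i$. We claim that the inequality can be scaled so that this coefficient has order zero and all coefficients have nonnegative order, for both choices of $f$.

If $l^*=0$, scale the coefficient of $z_i$ to one. If $l^*\ge1$, scale so that $\pi^0,\dots,\pi^{l^*-1}$ are rational. This is clearly possible when $l^*=1$. When $l^*\ge2$, these coefficients form a facet normal of $\operatorname{conv}(X_{l^*-1})$ supported on the $x$-variables. Such a normal is determined up to scale by equations with entries in $\{0,\pm1\}$, so it can be taken rational.

With this scaling and $l^*\ge1$, Cramer's rule applied to (11) writes each entry of $\pi^{l^*}$ as a quotient of polynomials of degree less than $D$. Each nonzero entry therefore has order zero. In all cases, $\operatorname{ord}_f\det A_l=0$ for every later block. Induction with (11) proves the claim.

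Since the $a_j$ are nonzero polynomials of degree at most one, we conclude that

$$\operatorname{ord}_f(\beta_j/\beta_i)\ge0\qquad\text{for all } j\in N \text{ and both } f. \tag{12}$$

Return to the normalization (10). No row of (9) contains both a coordinate of $u$ and a coordinate of $u'$. By Theorem 3.7(d), $\beta_i$ is a polynomial in $t$ and only one of these two vectors. Hence $\operatorname{ord}_f\beta_i\ge0$ for at least one of the two choices of $f$. For that $f$, one coefficient in (10) has order $-1$. This contradicts (12).

It remains to treat other values of $t$. Form the matrix with a row $(1,x,z)$ for each basic point. By Lemma 2.2, its rows are indexed by a fixed set of patterns, and its minors belong to $\mathbb Q[t]$. Delete from $(0,1)$ the roots of all minors that are not identically zero.

On each remaining interval, the signs of all minors are constant. Hence so are the sets of patterns that form faces of $PX$, and the dimensions of these faces. This information determines the lifting schemes of $\pi_t$. Each interval contains a transcendental number, so the bound holds throughout it. □

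The difficulty is not the absence of a small seed. Fix the items of $J_0^-$ and one item of $J_0^0$ at $(1,1)$. Leave two other items $j,j'\in J_0^0$ free, and fix the rest at $(0,0)$. By (4), $\pi_t$ restricts to a positive multiple of $x_j+x_{j'}\ge1$, one of the two-item facets in [4, Proposition 2.7]. Thus $\pi_t$ is a simultaneous lifting of that seed, but this lifting cannot be divided into small facet-preserving steps.

### 4.3 The size of the data

**Definition 4.4.** Two instances with the same items and arbitrary positive data are *$X$-equivalent* if the vertices of their polytopes $PX$ have the same patterns, and the same sets of patterns form faces.

An *arrangement* is a finite family of points and lines in the plane. A *copy* of it is a family indexed in the same way, in which a point lies on a line exactly when it does in the original.

**Lemma 4.5.** *For every arrangement whose lines have distinct finite slopes, there is a nearly uniform instance with the following property. If an $X$-equivalent instance has integer data with at most $\ell$ bits, then the arrangement has a rational copy whose coordinates have $n^{O(1)}\ell$ bits.*

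*The instance can be taken rational if the arrangement is rational. If the lines, ordered by slope, split into a bounded number of consecutive concurrent groups, then $n$ is at most linear in the size of the arrangement.*

*Proof.* Apply a rational shear to make all slopes positive, and add the line $h=0$. Form the scene that records the exact signs of all residuals, and balance it by Lemma 3.4. Use (3) with a rational $\omega$ small enough for Proposition 3.2(ii). This gives the statements about rationality and size.

The inequality of the drawing defines a face of $PX$. By (6), for $S\subseteq J$ and $i\in I$, this face contains $\xi(S,i)$ exactly when

$$J_i^-\subseteq S\subseteq J_i^-\cup J_i^0. \tag{13}$$

Consider an equivalent integer instance $(a',d')$. Its polytope is full-dimensional, because it has the same face lattice. The corresponding face is an intersection of at most $2n$ facets. By Proposition 2.1, the sum of their inequalities can be taken to be an integer inequality $\alpha'x+\beta'y\ge\delta'$ with $n^{O(1)}\ell$ bits, and it defines this face.

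Put $h'_j=\alpha'_j+\beta'_j$ and $\lambda'_i=\beta'_i/a'_i$. The slack at the vertex with the pattern of $\xi(S,i)$ is again given by (2). It equals

$$\sum_{j\in S}(h'_j-\lambda'_ia'_j)$$

plus a term independent of $S$. It is zero when (13) holds and positive otherwise.

Taking $S=J_i^-\cup\{j\}$ shows that $h'_j-\lambda'_ia'_j$ has a common value $c_i'$ on $J_i^0$ and is larger on $J_i^+$. Taking $S$ to consist of $J_i^-\setminus\{j\}$ and two points of $J_i^0$ shows that it is smaller on $J_i^-$. The points $(a'_j,h'_j)$ and the lines $h=\lambda'_ie+c'_i$ therefore give the required copy. □

Part (ii) of the next theorem uses repeated squaring, as Goodman, Pollack and Sturmfels [6] did for order types. We carry it out with three groups of concurrent lines, which keeps the instance linear in size.

**Theorem 4.6.** *Let $X\in\{B,F\}$.*

*(i) Some nearly uniform instance is not $X$-equivalent to any instance with rational data.*

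*(ii) There are arbitrarily large nearly uniform rational instances for which every $X$-equivalent integer instance has an entry with $2^{\Omega(n)}$ bits.*

*Proof.* (i) Take the vertices of a regular pentagon, the five crossings of its diagonals, and its center. No eleven rational points have exactly the same collinear triples [17, Lemma 2]; the example goes back to Perles.

Add all lines through two of these points, and apply a projective transformation that keeps the points finite and makes the slopes distinct and finite. Every copy of this arrangement has distinct points and the same collinear triples. Since rational data can be scaled to integers, Lemma 4.5 proves (i).

(ii) Let $D\ge2$. For rational $s_1>1$, set $s_0=1$ and $s_{l+1}=s_l^2$ for $1\le l<D$. In the projective plane, take the line at infinity and the lines

$$\mathcal U_l:\ e=s_l,\qquad \mathcal V_l:\ h=s_l,\qquad \mathcal W_l:\ h=s_le\qquad(0\le l\le D).$$

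The points of the arrangement are the three centers of these groups, the points $(1,s_l)$ and $(s_l,s_l)$ for $0\le l\le D$, and the points $(s_l,s_{l+1})$ for $1\le l<D$.

Choose a rational projective transformation that makes the three centers and $(1,1)$ finite, and gives distinct finite slopes to $\mathcal U_0,\mathcal V_0,\mathcal W_0$ and the line at infinity. If $s_1$ is close enough to one, all transformed points are finite. The three groups then occupy disjoint intervals of slopes, which avoid the slope of the remaining line. Lemma 4.5 gives a rational instance with $n=\Theta(D)$.

Suppose an equivalent integer instance has $\ell$-bit data, and consider the resulting rational copy. Its three centers are not collinear: two of them are distinct points of the copy of the line at infinity, and the third is off that line. Each line of a group passes through its own center and avoids the other two.

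Move the centers back to their original positions by a rational projective transformation. The lines then have equations

$$e=\sigma_l,\qquad h=\tau_l,\qquad h=\theta_le,$$

with nonzero rational parameters. Rescale the axes so that $\sigma_0=\tau_0=1$. The three families of incidences give

$$\theta_l=\tau_l,\qquad \sigma_l=\tau_l,\qquad \tau_{l+1}=\theta_l\sigma_l=\tau_l^2\quad(1\le l<D).$$

The lines $\mathcal V_0$ and $\mathcal V_2$ remain distinct, so $\tau_1\ne\pm1$. Hence $\tau_D=\tau_1^{2^{D-1}}$ has a reduced numerator or denominator of at least $2^{2^{D-1}}$.

On the other hand, $\tau_D$ is obtained by a bounded number of arithmetic operations from five points of the copy: the three centers and the copies of $(1,1)$ and $(1,s_D)$. It therefore has $n^{O(1)}\ell$ bits. Thus $\ell\ge2^{D-1}/n^{O(1)}=2^{\Omega(n)}$. □

## 5 Discussion and Conclusion

The knapsack face accounts for the NP-hardness result in [4], but it is not the only obstacle to describing $PB$. Arbitrarily close to an instance with equal coefficients, a complete description can require formulas of linear degree and lifting steps of linear size. Both bounds are optimal up to constant factors. Moreover, the data cannot in general be replaced by integers of polynomial bit length without changing the labeled face lattice.

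These results concern exact descriptions. They give no lower bound on the integrality gap of the inequalities in [4]. Theorem 4.3 applies to lifting from variable bounds through full-dimensional restrictions, with a facet at every step, whereas Theorem 4.1 applies to rational formulas however they are derived. Our constructions place no constant bound on $k$, and we leave open whether nearly uniform instances are already universal for some fixed $k$.

## References

[1] A. Atamtürk. Flow pack facets of the single node fixed-charge flow polytope. *Operations Research Letters*, 29:107–114, 2001.

[2] E. Balas and E. Zemel. Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34:119–148, 1978.

[3] L. J. Billera and A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica*, 16:175–188, 1996.

[4] K. Chung, J.-P. P. Richard, and M. Tawarmalani. Lifted inequalities for 0−1 mixed-integer bilinear covering sets. Manuscript of March 1, 2011, whose numbering is used here. Journal version in *Mathematical Programming*, 145:403–450, 2014.

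[5] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

[6] J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. In *Proceedings of the 21st ACM Symposium on Theory of Computing*, pages 405–410, 1989.

[7] K. Grobben, P. F. S. Moura, and H. Yaman. Covering and packing mixed-integer linear programs with a fixed number of constraints: Approximation and convex hull. arXiv:2512.02571, 2025.

[8] X. Gu, S. S. Dey, and J.-P. P. Richard. Lifting convex inequalities for bipartite bilinear programs. arXiv:2106.12625, 2021.

[9] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh. Lifted flow cover inequalities for mixed 0−1 integer programs. *Mathematical Programming*, 85:439–467, 1999.

[10] T. Khovanova and D. Yang. Halving lines and their underlying graphs. *Involve*, 11:1–11, 2018.

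[11] A. N. Letchford and G. Souli. New valid inequalities for the fixed-charge and single-node flow polytopes. *Operations Research Letters*, 47:353–357, 2019.

[12] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, pages 527–544. Springer, 1988.

[13] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.

[14] M. W. Padberg, T. J. Van Roy, and L. A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33:842–861, 1985.

[15] H. Rahman and A. Mahajan. Facets of a mixed-integer bilinear covering set with bounds on variables. arXiv:1707.06712, 2017.

[16] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete & Computational Geometry*, 4:75–95, 1989.

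[17] G. M. Ziegler. Non-rational configurations, polytopes, and surfaces. arXiv:0710.4453, 2007.
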